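# Limits of Template Enumeration for Relaxed Lyapunov Functions: A Classification by Jacobian and Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhan and Zhao prove local asymptotic stability of a polynomial dynamical system (PDS) by searching polynomial templates for a *relaxed Lyapunov function* (RLF). We determine the Jacobians for which this search succeeds on every asymptotically stable PDS, and we bound from below the degree it must reach. Among Jacobians with no eigenvalue of positive real part, the search always succeeds exactly when the spectrum on the imaginary axis is empty, one simple zero, or one simple pair. Every other such Jacobian belongs to an asymptotically stable PDS with no continuous semialgebraic Lyapunov function, even a weak one. For a simple pair in dimension $n\ge3$, systems of degree $d\ge2$ can require templates of degree at least $d^{n-2}-1$. For a simple zero and each $d\ge3$, we construct a system, in a dimension depending on $d$, that requires degree $4d-2$. This is the exact worst case.

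## I. Introduction

A standard way to certify stability is to fix a polynomial template and solve for coefficients that make it a Lyapunov function. Liu, Zhan and Zhao [1] weakened the usual requirement on such a function: only its first non-zero Lie derivative has to be negative. They showed that quantifier elimination finds all such RLFs in a given template, so that enumerating templates finds a polynomial RLF whenever there is one.

This leaves two issues. The first is when a stable system is guaranteed to have a polynomial RLF, so that the enumeration halts. The second is how large the templates must become before it does.

We settle the first issue in terms of the Jacobian at the equilibrium. The guarantee holds for Hurwitz matrices and in Lyapunov's two classical critical cases, and it fails for every other Jacobian. The failure persists even if arbitrary continuous semialgebraic templates are allowed.

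For the second issue, we prove a lower bound in each critical case. Let $n$ be the dimension and $d$ the degree of the system. With a simple imaginary pair, $n\ge3$ and $d\ge2$, the necessary degree can be $d^{n-2}-1$ or more, whatever the stable part of the Jacobian. With a simple zero eigenvalue, as in the example of [1], and $d\ge3$, it can be $4d-2$ in high dimension. This last bound takes most of the work, and a short construction shows that it is optimal.

**Related Work.** The existence of polynomial Lyapunov functions in the two critical cases goes back to Lyapunov [2], with a degree that depends on the order of degeneracy. Fu and Abed [4] gave explicit cubic and quartic functions for the least degenerate systems.

Stable systems without local analytic Lyapunov functions were found by Bacciotti and Rosier [5], Ahmadi and El Khadir [6], and Liu and Fitzsimmons [8]. Ahmadi and Parrilo [7] showed that the necessary degree is unbounded for planar homogeneous cubic systems. These examples have zero Jacobian, as do the homogeneous systems for which stability is now known to be undecidable [11], [12]. Zhao, Zhao and Gan [10] proved sharp exponential degree bounds on a prescribed ball, in terms of a Lipschitz-to-decay ratio. Their systems have quadratic Lyapunov functions near the equilibrium.

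The work closest to our classification is by Gasanov [9]. It excludes semialgebraic certificates for particular spectra, including planar systems and systems with two oscillatory modes, and we use its observation that such certificates bound excursions by a power law. The idea of weakly damping a center that has no suitable first integral comes from [5].

Our results add two things. The obstruction is established for every Jacobian outside the classical list. Within that list, the degree lower bounds hold for arbitrary polynomial certificates on arbitrarily small neighborhoods.

**Structure:** Section II collects definitions and classical facts. Section III treats the Jacobians for which every template can fail. Sections IV and V treat the two critical cases, and Section V ends with the main result. Section VI gives an example and Section VII concludes.

## II. Theoretical Foundations

### A. Lyapunov Functions and Template Degree

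A PDS is a system $\dot{\mathbf x}=\mathbf f(\mathbf x)$ on $\mathbb R^n$ with $\mathbf f$ polynomial and $\mathbf f(0)=0$. Its Jacobian is $A=D\mathbf f(0)$, and $L$ denotes the Lie derivative along $\mathbf f$. We call the PDS *stable* if the origin is locally asymptotically stable.

**Definition 1.** Let $V$ be continuous near $0$, with $V(0)=0$ and $V>0$ elsewhere. The following conditions refer to some punctured neighborhood of $0$.

- $V$ is a *weak Lyapunov function* if it does not increase along trajectories.
- A smooth $V$ is an *RLF* [1] if, at each point, the sequence $LV,L^2V,\dots$ has a non-zero term and the first such term is negative.
- A smooth $V$ is a *strict Lyapunov function* if $LV<0$.

Strict functions are RLFs, and RLFs are weak. We prove all lower bounds for weak functions and all upper bounds with strict ones.

**Definition 2.** A real square matrix $A$ is *admissible* if it has no eigenvalue of positive real part. An admissible $A$ has *type Z* if its only eigenvalue on the imaginary axis is a simple zero. It has *type H* if its only such eigenvalues are one simple pair $\pm\mathrm i\omega$, $\omega>0$.

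Let $\mathrm{Deg}(A,d)$ be the least integer such that every stable PDS of degree at most $d$ with Jacobian $A$ has a polynomial RLF of at most that degree. If there is none, put $\mathrm{Deg}(A,d)=\infty$.

The Jacobian of a stable PDS is admissible. For Hurwitz $A$ we have $\mathrm{Deg}(A,d)=2$.

### B. Classical Results

After a linear change of coordinates, a PDS of type Z reads
$$\dot t=g(t,x),\qquad \dot x=F(t,x).\tag{1}$$
Here $t\in\mathbb R$ is a state variable, $g$ and $F-Bx$ have only terms of degree at least two, and $B$ is Hurwitz. Let $x=\phi(t)$ solve $F=0$ near the origin, and put $a(t)=g(t,\phi(t))$.

**Theorem 3 (Lyapunov [2], [3]).**

(a) System (1) is stable if and only if $a(t)=-ct^k+O(t^{k+1})$ with $c>0$ and $k$ odd.

(b) Let a PDS of type H have a complex linear coordinate $z$ whose linearized equation is $\dot z=\mathrm i\omega z$. If it has a formal first integral $|z|^2+(\text{higher order terms})$, then it has periodic orbits arbitrarily close to $0$.

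We also use four standard facts.

- **(F1)** A PDS with admissible Jacobian is stable if its restriction to a center manifold is stable [13].
- **(F2)** A cascade $\dot x=f(x,x')$, $\dot x'=g(x')$ is stable if $\dot x=f(x,0)$ and $\dot x'=g(x')$ are stable [14].
- **(F3)** Continuous semialgebraic positive definite functions $V,E$ satisfy $E^a\le V\le E^{1/a}$ near $0$, for some $a\geq1$. An analytic function $s\ge0$ satisfies $|\nabla s|\ge s$ near each of its zeros. Both follow from the Łojasiewicz inequalities [15].
- **(F4)** A smooth function $h\ge0$ with $h(0)=0$ satisfies $|\nabla h|^2=O(h)$ near $0$ (Glaeser's inequality).

## III. Jacobians for Which Every Template Can Fail

We give two constructions and then show that they cover all the required Jacobians. A *dilation* is a family of maps $(x_i)\mapsto(\epsilon^{r_i}x_i)$ with positive integer weights $r_i$.

**Lemma 4.** Let a polynomial field $\mathbf f_0$ with $\mathbf f_0(0)=0$ have polynomial first integrals $E$ and $M$, homogeneous of the same degree under a dilation. Suppose that $E$ is positive definite, that $M\ge0$, and that $s=M/E$ takes all small non-negative values. Then some stable PDS with the same Jacobian as $\mathbf f_0$ has no continuous semialgebraic weak Lyapunov function.

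*Proof.* Let $\mathbf e$ be the linear field generating the dilation, scaled so that $L_{\mathbf e}E=E$. Then $L_{\mathbf e}s=0$. Put $Z=E\nabla M-M\nabla E=E^2\nabla s$, and define
$$\mathbf f=\mathbf f_0-E^2M^3Z+\Big(EM^3\,Z\cdot\nabla E+E^2|Z|^2(M-E^2)-E^{10}\Big)\mathbf e.\tag{2}$$
This polynomial field has the same Jacobian as $\mathbf f_0$. With $\psi=E^7|\nabla s|^2$, it satisfies
$$\dot s=-\psi s^3,\qquad \dot E/E=\psi\,(s-E)-E^{10}.$$

*Stability.* The function $s$ does not increase. Where $s>0$, the derivative of $\log E-1/s$ is at most $-E^{10}$. Where $E\ge s$, we have $\dot E\le-E^{11}$. Hence, for every $\epsilon>0$, a trajectory starting at level $E_0$ satisfies $E\le\max(\epsilon,E_0e^{1/\epsilon})$. This gives Lyapunov stability.

If $s\to0$, the bound $\dot E\le-E^{11}$ for $E\ge s$ gives $E\to0$. Otherwise $1/s$ is bounded. Then $\log E-1/s$ cannot stay bounded below, and again $E\to0$.

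*Excursions.* By (F3) and compactness, there is a value $s_0\in(0,1)$ of $s$ such that $|\nabla s|\ge s$ on $\{E=1,\ s\le s_0\}$. Since $s$ is invariant under the dilation, this remains true for $0<E\le1$. In the region $4E\le s\le s_0$ we therefore have $\psi s\ge64E^{10}$, and so
$$\dot E/E\ \ge\ \tfrac12\psi s=\tfrac12L(1/s).$$

Start at $s=s_0$ and $E=\delta$, with $\delta$ small. The function $E$ increases in this region but eventually tends to $0$. So the trajectory reaches $E=s/4$, and at that moment $1/s\le1/s_0+2\log(1/\delta)$. Thus $E$ grows from $\delta$ to at least a constant times $1/\log(1/\delta)$. By (F3), a continuous semialgebraic weak Lyapunov function would force $E\le\delta^{1/a^2}$ along the trajectory, a contradiction. ∎

**Lemma 5.** The system
$$\dot x=y+x^2-x^3,\qquad \dot y=-2x^3+2xy-2x^2y$$
is stable and has no continuous semialgebraic weak Lyapunov function.

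*Proof.* Put $\zeta=x^2+\mathrm iy$ and $H=|\zeta|e^{\arg\zeta}$, where $|\arg\zeta|\le\pi/2$. Then $\dot\zeta=(2x(1-\mathrm i)-2x^2)\zeta$, so $\dot H=-2x^2H$. LaSalle's principle gives stability.

Rescale by $\delta_\epsilon(x,y)=(\epsilon x,\epsilon^2y)$ and rescale time. As $\epsilon\to0$, the field tends to $(y+x^2,\,-2x^3+2xy)$, whose non-zero orbits are the closed level curves of $H$. For $p\neq 0$, the trajectory through $\delta_\epsilon p$ therefore meets the positive $x$-axis, both earlier and later, at $x=\epsilon(\sqrt{H(p)}+o(1))$.

Suppose $V$ is a continuous semialgebraic weak Lyapunov function. Then $V(x,0)$ is strictly increasing for small $x>0$. So the semialgebraic set
$$\{p:\ V(\delta_\epsilon p)<V(\epsilon,0)\text{ for all small }\epsilon>0\}$$
lies between $\{H<1\}$ and $\{H\le1\}$, and its boundary $\{H=1\}$ is semialgebraic. The image of this boundary under $\zeta$ is an arc of a logarithmic spiral, which lies on no algebraic curve. This is a contradiction. ∎

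**Theorem 6 (Incompleteness Theorem).** Let $A$ be admissible, and neither Hurwitz nor of type Z or H. Then some stable PDS of degree at most $121$ with Jacobian $A$ has no continuous semialgebraic weak Lyapunov function.

*Proof.* The part of $A$ with spectrum on the imaginary axis either has a non-trivial Jordan block, or is semisimple with at least two real blocks. So $A$ has an invariant subspace $X$ of one of three kinds.

1. $X$ is a plane carrying a nilpotent Jordan block. Use Lemma 5.
2. $X$ has coordinates $(x_1,x_2)$, where each $x_i$ has dimension one or two and carries a skew-symmetric block. Use Lemma 4 with $\mathbf f_0$ linear, $E=|x_1|^2+|x_2|^2$ and $M=|x_1|^2$.
3. $X=\mathbb C^2$ and $A(z,w)=(\mathrm i\omega z+w,\ \mathrm i\omega w)$. Use Lemma 4 with weights $(1,2)$ and
$$\mathbf f_0=(\mathrm i\omega z+w,\ \mathrm i\omega w-2|z|^2z),\quad E=(|z|^4+|w|^2)^3,\quad M=(\operatorname{Im}\bar zw)^4.$$

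In the last two cases, (2) has degree at most $121$.

Choose coordinates on $\mathbb R^n/X$ that put the induced matrix in real Jordan form. To each of its diagonal blocks $x_j$, of dimension one or two, add the term $-|x_j|^2x_j$. On $X$, add the nonlinear terms constructed above. The resulting PDS has Jacobian $A$, and it is stable by (F2). It leaves $X$ invariant, so a Lyapunov function for it would restrict to one on $X$. ∎

## IV. A Simple Imaginary Pair

Let $A$ have type H. Choose coordinates $(z,x)\in\mathbb C\times\mathbb R^{n-2}$ with $A(z,x)=(\mathrm i\omega z,Bx)$ and $B$ Hurwitz. Lyapunov's construction and the ascending chain condition give a finite bound.

**Theorem 7.** If $A$ has type H, then $\mathrm{Deg}(A,d)<\infty$ for every $d$.

*Proof.* On forms of degree $j$, the Lie derivative along the linear part has eigenvalue zero only for even $j$. That eigenvalue is then simple, with eigenvector $|z|^j$. Solving degree by degree gives a formal series $H=|z|^2+\cdots$ with $LH=\sum_{k\ge2}c_k|z|^{2k}$.

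The $c_k$ are polynomials in the nonlinear coefficients of $\mathbf f$. Their ideal is generated by those with $k\le k_0$, for some $k_0=k_0(A,d)$. By Theorem 3(b), a stable system has a first non-zero $c_k$, and $k\le k_0$.

Let $H_{2k}$ be the truncation of $H$ at degree $2k$. Let $\phi$ be the Taylor polynomial of degree $k$ of a center manifold, put $W=x-\phi(z,\bar z)$, and let $B^TP+PB=-I$. Then $LW=BW+o(|W|)+O(|z|^{k+1})$. Hence $V_\pm=H_{2k}\pm W^TPW$ satisfies
$$LV_\pm=c_k|z|^{2k}\mp|W|^2+o(|z|^{2k}+|W|^2).$$
If $c_k>0$, then $V_-$ proves instability. So $c_k<0$, and $V_+$ is a strict Lyapunov function of degree at most $2k_0$. ∎

**Theorem 8 (Exponential Lower Bound).** Let $A$ have type H, with $n\ge3$, and let $d\ge2$. There is a stable PDS of degree $d$ with Jacobian $A$ whose polynomial weak Lyapunov functions all have degree at least $d^{n-2}-1$.

*Proof.* Put $m=n-2$, $a_j=2\lfloor d/2\rfloor d^{j-1}$ and $\kappa=(d-1)a_m\ge d^{n-2}$. Define
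$$\dot z=(\mathrm i\omega+\sigma)z,\qquad \dot x=B(x-\Phi)+\sigma\,(a_1x_1,\dots,a_mx_m),$$
where $\sigma=\omega(\operatorname{Im}z-x_m^{d-1})$ and $\Phi=(|z|^{a_1},x_1^d,\dots,x_{m-1}^d)$.

Write $z=re^{\mathrm i\theta}$. The surface $x_j=r^{a_j}$ is invariant and is a center manifold. On it, $\dot\theta=\omega$ and $dr/d\theta=r^2\sin\theta-r^{\kappa+1}$. For $h=r/(1-r\cos\theta)$ we obtain
$$dh/d\theta=-h^2r^{\kappa-1}=-h^{\kappa+1}(1+O(h)).$$
So the system is stable by (F1).

Restrict a polynomial weak Lyapunov function to this surface and expand it as $V=\sum_{j\ge\nu}v_j(\theta)h^j$, with $\nu\ge1$ and $v_\nu\not\equiv0$. Then
$$0\ge dV/d\theta=\sum_j v_j'(\theta)h^j+O(h^{\nu+\kappa}).$$
A non-increasing periodic function is constant. By induction, $v_j$ is constant for all $j<\nu+\kappa$.

Now expand $V$ in powers of $r$. The coefficient of $r^{\nu+\kappa-1}$ is a polynomial in $\cos\theta$ with leading term
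$$v_\nu\binom{\nu+\kappa-2}{\kappa-1}\cos^{\kappa-1}\theta\neq0.$$
The $x_j$ do not depend on $\theta$, so this coefficient is also a trigonometric polynomial of degree at most $\deg V$. Hence $\deg V\ge\kappa-1$. ∎

## V. A Simple Zero Eigenvalue

### A. The Bound to Be Matched

The following function modifies Krasovskii's quadratic form in the velocity [13] by using the acceleration instead.

**Lemma 9.** A stable PDS of type Z and degree at most $d$, where $d\ge3$, has a strict polynomial Lyapunov function of degree at most $4d-2$.

*Proof.* Use the notation of (1) and Theorem 3(a). Put $\epsilon=\|(t,x)\|$ and
$$\eta=LF=F_xF+F_tg,\qquad \lambda=g_t-g_xF_x^{-1}F_t.$$
Since $F_t$ and $g_x$ are $O(\epsilon)$, we have $F=O(|\eta|+\epsilon|g|)$ and $Lg=\lambda g+O(\epsilon|\eta|)$. Since $x-\phi(t)=O(|F|)$, we also have
$$g=a(t)+O(\epsilon|F|),\qquad\lambda=a'(t)+O(|F|),\qquad\epsilon=O(|t|+|F|).$$
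From $ta'=ka(1+O(t))$ we get $t\lambda=kg+O(\epsilon|g|+\epsilon|\eta|)$, and hence $\epsilon\lambda=O(|g|+|\eta|)$. Therefore
$$L\eta=F_x\eta+F_tLg+O(|F|^2+g^2)=B\eta+O(\epsilon|\eta|+g^2),$$
$$L(tg^3)=(1+3k)g^4+O(\epsilon)(g^4+|\eta|^2).$$

Let $B^TP+PB=-I$. For large $K$, the polynomial $V=\eta^TP\eta-Ktg^3$ satisfies $LV\le-\frac14(|\eta|^2+g^4)$ near $0$. The right side vanishes only at the origin. So $V$ decreases strictly to $0$ along nearby trajectories, and is therefore positive definite. Its degree is at most $\max(4d-2,3d+1)=4d-2$. ∎

### B. Exponents That Behave Independently

Fix $d\ge3$ and put
$$D=4d-3,\qquad C=4dD.$$
We will build a stable system with no weak Lyapunov function of degree at most $D$. It needs five powers of $t$ that act like independent variables in low degree, even when the intermediate powers used to compute them are available.

Put $\theta_0=1$, and choose $\theta_1,\dots,\theta_5\in(0,1)$ so that $\theta_0,\dots,\theta_5$ are linearly independent over $\mathbb Q$. For a large integer $\Lambda$, put $M_i=\lfloor\theta_i\Lambda\rfloor$ and $M=(M_1,\dots,M_5)$. Let $\mathcal A$ be the set of positive integers of the form $\lfloor M_i/2^l\rfloor$, with $0\le i\le5$ and $l\ge0$.

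**Lemma 10 (Splitting Lemma).** For large $\Lambda$ there is a set $\mathcal N\subseteq\mathbb Z$, with $\mathcal N+\Lambda=\mathcal N$, such that:

(a) for $k\le D$, every integer congruent modulo $\Lambda$ to a sum of at most $k$ elements of $\mathcal A$ equals $N+\alpha\cdot M$ for some $N\in\mathcal N$ and $\alpha\in\mathbb N^5$ with $|\alpha|\le k$;

(b) the integers $N+\alpha\cdot M$, with $N\in\mathcal N$, $\alpha\in\mathbb N^5$ and $|\alpha|\le C$, are pairwise distinct.

*Proof.* Label each element of $\mathcal A$ by one pair $(i,l)$ that produces it. Let $s,s'$ be sums of at most $D$ elements of $\mathcal A$, and let $k_i,k_i'$ count their summands with first label $i$. We claim that, for large $\Lambda$,
$$s-s'\equiv\beta\cdot M\ (\mathrm{mod}\ \Lambda),\quad\|\beta\|_\infty\le C+D\quad\Longrightarrow\quad-k_i'\le\beta_i\le k_i\ \ (1\le i\le 5).\tag{3}$$

Otherwise, take counterexamples with $\Lambda\to\infty$. Along a subsequence, $\beta$, the first labels and the bounded integer $(s-s'-\beta\cdot M)/\Lambda$ are constant, and each second label is constant or tends to infinity. In the limit,
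$$\sum_{i=1}^5(r_i-r_i'-\beta_i)\theta_i\in\mathbb Q$$
for some rationals $r_i\in[0,k_i]$ and $r_i'\in[0,k_i']$. Independence gives $\beta_i=r_i-r_i'$, which proves (3). Taking empty sums shows that $\beta\cdot M\equiv0$ forces $\beta=0$ in this range.

Call the residues of $s$ and $s'$ related if $s-s'\equiv\beta\cdot M$ with $\|\beta\|_\infty\le D$. By (3), this is an equivalence relation, and $\beta=\beta(s,s')$ is unique and additive. Let $\alpha_i(s)\in[0,k_i]$ be the maximum of $\beta_i(s,s')$ over the class of $s$. Then the residue of $s-\alpha(s)\cdot M$ depends only on the class. Let $\mathcal N$ consist of the integers with these residues. This gives (a).

If $N+\alpha\cdot M=N'+\alpha'\cdot M$ as in (b), then (3) shows that $N$ and $N'$ come from the same class. Hence $N\equiv N'$, so $\alpha=\alpha'$ and $N=N'$. ∎

### C. The System

Fix such a $\Lambda$, large enough that $M_0,\dots,M_5$ are distinct and exceed $1$. Put
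$$m=30D^2,\qquad\kappa=2^{m+1}\Lambda,\qquad T=4C\Lambda,\qquad\Delta=2^mD,\qquad\lambda_j=(\Delta+1)^{j+1}.$$
Note that $\kappa\ge8T$.

The variables are $t_a$ for $a\in\mathcal A$, real variables $\zeta_1,\dots,\zeta_{C+1}$, $y$ and $e_1,\dots,e_m$, and one complex variable $z$. Write $t=t_1$, $u_i=t_{M_i}$ for $1\le i\le5$, and $e_0=t_\Lambda$. Set
$$b=-1+\mathrm i+(u_1+\mathrm iu_2)^{d-1},\qquad c=(u_3+\mathrm iu_4)^d,\qquad\sigma=\sum_l\zeta_l-e_m^2.$$
The system is
$$\begin{aligned}
\dot t&=\sigma t,\\
\dot t_a&=a\sigma t_a-t_a+t_{\lfloor a/2\rfloor}^2\,t^{\,a\bmod2}&&(a>1),\\
\dot\zeta_l&=-(l+u_5)\zeta_l,\\
\dot z&=\xi:=bz+c,\\
\dot y&=\chi:=-\lambda_0(y-u_5^d)+\operatorname{Re}\xi,\\
\dot e_j&=w_j:=-\lambda_j(e_j-e_{j-1}^2)+\chi&&(1\le j\le m).
\end{aligned}\tag{4}$$
In real coordinates it has integer coefficients, degree $d$ and type Z. Setting all right sides but the first to zero gives $\zeta=0$, $t_a=t^a(1+o(1))$ and $e_m=e_0^{2^m}$. The first right side then equals $-t^{\kappa+1}(1+o(1))$. So (4) is stable by Theorem 3(a).

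The design is as follows. The variables $\zeta_l$ and $e_j$ force a Lyapunov function to locate the center manifold very accurately. The required correction in the $z$-direction has a pole at $b=0$. Cancelling this pole takes a term like $|b|^2|\xi|^2$, which has degree $4d-2$.

We first make the last point precise. Treat $u=(u_1,\dots,u_5)$ as independent variables. The *coefficients* of a polynomial $P(u,z,\bar z,y)$ will mean its coefficients as a polynomial in $\xi,\bar\xi,\chi$ after the substitution
$$z=(\xi-c)/b,\qquad y=u_5^d+(\operatorname{Re}\xi-\chi)/\lambda_0.\tag{5}$$
They are rational functions of $u$. Let a prime denote the derivation $\sum_iM_iu_i\,\partial/\partial u_i$, and put
$$v_z=(-c/b)',\qquad v_y=(u_5^d)',\qquad\mathcal R=\mathbb C[u,\ c/b,\ \bar c/\bar b].$$

**Lemma 11.** Let $P\ne0$ be a real polynomial in $u,z,\bar z,y$ of degree at most $D$. Suppose its coefficients at all monomials of degree less than $p$ vanish. Then $p\le3$. If $p=2$ and the coefficient $Q$ of $\xi\bar\xi$ satisfies $Qv_z\in\mathcal R[1/\bar b]$, then $Q=0$.

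*Proof.* Put $\varphi=u_1+\mathrm iu_2$ and $\psi=u_3+\mathrm iu_4$, and treat conjugate variables as independent. Call a polynomial *reduced* if its degree in each of $\psi,\bar\psi,u_5$ is less than $d$.

The ring $\mathcal R$ consists of the restrictions of polynomials to the graph $Y$ given by $z=-c/b$, $\bar z=-\bar c/\bar b$, $y=u_5^d$. Above a generic value of $(\varphi,\bar\varphi,z,\bar z,y)$, the set $Y$ contains a $d\times d\times d$ grid in $(\psi,\bar\psi,u_5)$. So a reduced polynomial vanishing on $Y$ is zero.

Apply repeatedly the identity $\psi^d=\xi-bz$, its conjugate, and $u_5^d=y+(\chi-\operatorname{Re}\xi)/\lambda_0$. These do not raise degrees when $\xi,\bar\xi,\chi$ are given weight $d$. We obtain
$$P=\sum P_{ijk}\,\xi^i\bar\xi^j\chi^k,\qquad P_{ijk}\text{ reduced},\qquad\deg P_{ijk}\le D-d(i+j+k).$$
The same reduction shows that $\mathcal R$ is a free module over $\mathcal P=\mathbb C[\varphi,\bar\varphi,z,\bar z,y]$, with the reduced monomials in $\psi,\bar\psi,u_5$ as a basis.

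By induction on $i+j+k$, the hypothesis gives $P_{ijk}=0$ for $i+j+k<p$. Hence $pd\le D$, so $p\le3$.

If $p=2$, then $Q=P_{110}|_Y$ and $\deg P_{110}\le2d-3$. On $Y$ we have $v_z=-(zb'+c')/b$. The hypothesis on $Q$ therefore gives $Q\bar b^r(zb'+c')\in b\mathcal R$ for some $r$. Also $(c')^2\in c\mathcal R\subseteq b\mathcal R$. Multiplying by $zb'-c'$ yields
$$Q\,\bar b^r(zb')^2\in b\mathcal R.$$

Now $b'$ is a non-zero form in $\varphi,\bar\varphi$, while each irreducible factor of $b$ is $\varphi$ minus a non-zero constant. So $\bar b^r(zb')^2$ is coprime to $b$ in $\mathcal P$. By freeness, $b$ divides $P_{110}$. Since $Q$ is real, $\bar b$ divides it too. As $\deg b\bar b=2d-2$, we get $P_{110}=0$. ∎

### D. The Lower Bound

**Theorem 12 (Sharp Lower Bound).** For $d\geq 3$, every polynomial weak Lyapunov function of (4) has degree at least $4d-2$.

*Proof.* Suppose $V$ is one of degree at most $D$. Restrict it to the invariant manifold $t_a=t^a$. Its coordinates are $t$, $\zeta$ and $x=(z,y,e_1,\dots,e_m)$. Write $\dot x=F(t,x)$.

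Let $\Gamma$ be the curve $\zeta=0$, $F=0$, on which
$$z=-c/b,\qquad y=u_5^d,\qquad e_j=t^{2^j\Lambda},\qquad\sigma=-t^\kappa.$$
Along $\Gamma$, put $J(t)=F_x$ and $v=t\,dx/dt$. The entries of $v$ are $v_z$, $v_y$ and $v_j=2^j\Lambda\,t^{2^j\Lambda}$. All estimates below are for $t\to0^+$, and $\operatorname{ord}$ denotes order in $t$. Since $V$ is positive definite, $\nu=\operatorname{ord}V|_\Gamma$ is finite.

*Components.* Let $\mathcal F$ be the space of functions $q(u)/|b|^{2D+4}$ with $q$ a complex polynomial of degree at most $C$. Consider a finite sum
$$h(t)=\sum_{N\in\mathcal N}t^Nh_N(u(t)),\qquad h_N\in\mathcal F.$$
By Lemma 10(b), and because $b(0)\ne0$, the *components* $h_N$ are unique. Moreover, if $h\ne0$, then
$$\operatorname{ord}h-C\Lambda\ \le\ \min\{N:h_N\ne0\}\ \le\ \operatorname{ord}h.\tag{6}$$
Multiplication by $t^\Lambda$ shifts the components.

On the slice $\zeta=0$, $e_j=t^{2^j\Lambda}$, Lemma 10(a) writes any polynomial of degree at most $D$ in the variables of (4) as
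$$\sum_{N\in\mathcal N}t^NP_N(u,z,\bar z,y),\qquad\deg P_N\le D.\tag{7}$$
The coefficients of $P_N$ have the form $q/|b|^{2D}$ with $\deg q\le3dD$. They lie in $\mathcal F$, and so do their products with any one of $v_z$, $\bar v_z$, $v_y$ and $l+u_5$.

*Step 1: $\nu\ge\kappa/4$.* Put $\Theta=tV_t$. This is the restriction of $\sum_aat_a\,\partial V/\partial t_a$, which has degree at most $D$. We have
$$LV=\sigma\Theta+V_xF-\sum_l(l+u_5)\zeta_lV_{\zeta_l}.$$
On $\Gamma$ this is $O(t^\kappa)$, so by (F4) its gradient is $O(t^{\kappa/2})$ there. Since $J(0)$ is invertible and $e_m=t^{\kappa/2}$, differentiation in $x$ and in $\zeta_l$ gives, on $\Gamma$,
$$V_x=O(t^{\kappa/2}),\qquad\Theta-(l+u_5)V_{\zeta_l}=O(t^{\kappa/2}).$$

Let $N<\kappa/2-C\Lambda$. By (6), the numerator of $\Theta_N$ is divisible by all $C+1$ polynomials $l+u_5$, so it is zero. Hence $t\frac{d}{dt}V|_\Gamma=\Theta+V_xv$ has order at least $\kappa/2-C\Lambda\ge\kappa/4$.

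*Step 2: $\operatorname{ord}V_x|_\Gamma\le\nu-T$.* Setting $\zeta=\xi=\chi=0$ gives
$$|b|^{2D}V=\sum_{|\alpha|\le D}p_\alpha(t)e^\alpha,\qquad\deg p_\alpha\le C\Lambda.$$
Put $\langle\alpha\rangle=\sum_i2^i\alpha_i$. Every $\alpha$ that contributes to the coefficient of $t^\nu$ on $\Gamma$ satisfies $\nu/\Lambda-C\le\langle\alpha\rangle\le\nu/\Lambda$. Fix one such index $\alpha^0$.

Since $m=30D^2$, there is an integer $j\in[m/3,m/2]$ with $\alpha^0_i=0$ whenever $|i-j|\le2D$. Note that $2^j\ge4C$. Put $K(\alpha)=\sum_{i\ge j}2^{i-j}\alpha_i$. The difference $2^{-j}\langle\alpha\rangle-K(\alpha)$ lies in $[0,D/2]$, and for $\alpha^0$ it lies in $[0,1/4]$. So every contributing $\alpha$ has
$$K(\alpha)=K(\alpha^0)-r,\qquad0\le r<D.$$

The integer $K(\alpha^0)$ is divisible by $2^{2D}$, and it is positive by Step 1. If $r\ge1$, the lowest $2D$ binary digits of $K(\alpha)$ are the complements of those of $r-1$. More than $D$ of them are then ones. This is impossible, since $K(\alpha)$ is a sum of at most $D$ powers of two. Hence $r=0$.

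The operator $\sum_{i\ge j}2^{i-j}e_i\,\partial/\partial e_i$ therefore multiplies the coefficient of $t^\nu$ by $K(\alpha^0)\ne0$. So some $i\ge j$ has $\operatorname{ord}V_{e_i}\le\nu-2^i\Lambda\le\nu-T$.

*Step 3: the dominant transverse term is quadratic.* Restrict further to the invariant set $\zeta=0$. Replace $x$ by the coordinates $w=F(t,x)=(\xi,\chi,w_1,\dots,w_m)$. The inverse change is given by (5) and
$$e_j=e_{j-1}^2+(\chi-w_j)/\lambda_j.\tag{8}$$
Thus $V=\sum_{q=0}^{\Delta}V_q(t,w)$, where $V_q$ is a form of degree $q$ in $w$ with coefficients analytic in $t$. Let $\mu_q$ be their least order. Then $\mu_0=\nu$, and $\mu_1\le\nu-T$ by Step 2.

We have $\dot w=F_xw-e_m^2\,tF_t$, and $tF_t=-Jv$ on $\Gamma$. So, for $w=O(t^\rho)$ with $\kappa/2\le\rho\le\kappa$,
$$\dot t=O(t^{\kappa+1}),\qquad\dot w=J(t)(w+t^\kappa v)+O(t^{\rho+\kappa/2}).\tag{9}$$

Choose an irrational $\rho\in(\kappa-T-1,\kappa-T)$. There is a unique $p\ge1$ minimizing $\mu_p+p\rho$, and the minimum is less than $\nu+\kappa$. Write $V_p=t^{\mu_p}(H(w)+O(t))$ with $H\ne0$. At $w=t^\rho W$, (9) gives
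$$LV=t^{\mu_p+p\rho}\big(\nabla H(W)\cdot J(0)W+o(1)\big).$$
So $H$ does not increase along the Hurwitz system $\dot W=J(0)W$. Hence $H\ge0$, and $p$ is even.

We claim that $H$ does not vanish identically on the $\xi$-plane. The linear system is
$$\dot\xi=(-1+\mathrm i)\xi,\qquad\dot\chi=-\lambda_0\chi+\operatorname{Re}\dot\xi,\qquad\dot w_j=-\lambda_jw_j+\dot\chi.$$
Start at the point $W_0$ of the $\xi$-plane where $\dot\xi=-\mathrm i$. The Laplace transform of $w_j$ is then
$$\frac{s}{((s+1)^2+1)(s+\lambda_0)(s+\lambda_j)}.$$
Every eigenvalue occurs as a pole for some $j$, so all coordinates of $W_0$ in an eigenbasis are non-zero. By the choice of the $\lambda_j$, distinct monomials of degree $p\le\Delta$ in these coordinates evolve with distinct exponents. If $H(W_0)=0$, then $H$ vanishes along the forward trajectory, which forces $H=0$. This proves the claim.

The slice in (7) is $\{w_j=\chi\text{ for all }j\}$, and it contains the $\xi$-plane. Expand $V$ there as in (7). For every $q<p$, including $q=0$, we have $\mu_q\ge\mu_p+\rho>\mu_p+C\Lambda$. By (6), each $P_N$ with $N\le\mu_p$ has zero coefficients at all monomials of degree less than $p$. By the claim and (6), one of these $P_N$ is non-zero. Lemma 11 now gives $p=2$.

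A non-zero positive semidefinite quadratic form on the $\xi$-plane has a positive $\xi\bar\xi$-coefficient. So $\operatorname{ord}V_{\xi\bar\xi}|_\Gamma=\mu_2$. By (6), we can fix $N\le\mu_2$ such that the $\xi\bar\xi$-coefficient $Q$ of $P_N$ is non-zero.

*Step 4: the gradient almost vanishes at $w=-t^\kappa v$.* Put $\mu=\min(\mu_1+\kappa,\ \mu_2+2\kappa)$. Step 2 gives $\nu+\kappa\ge\mu+T$. The minimality of $p=2$ gives $\mu_q+q\kappa\ge\mu+T$ for $q\ge3$.

Let $G(t)$ be the value of $\nabla_w(V_1+V_2)$ at $w=-t^\kappa v$. Then $G=O(t^{\mu-\kappa})$. At $w=-t^\kappa v+t^{\kappa+T/2}W$ we have $\nabla_wV=G+O(t^{\mu-\kappa+T/2})$, so (9) gives
$$LV=t^{\kappa+T/2}\,G\cdot JW+O(t^{\mu+T}).$$
Taking $W$ to be plus and minus each basis vector yields $\operatorname{ord}G\ge\mu-\kappa+T/2$.

If $\mu_1<\mu_2+\kappa$, then $\operatorname{ord}G=\mu_1=\mu-\kappa$, contradicting this bound. Hence $\mu=\mu_2+2\kappa$, and
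$$\operatorname{ord}G\ge\mu_2+\kappa+2C\Lambda.\tag{10}$$

*Step 5: the pole cannot cancel.* With all derivatives taken on $\Gamma$, the $\bar\xi$-entry of $G$ is
$$V_{\bar\xi}-t^\kappa\Big(V_{\xi\bar\xi}\,v_z+V_{\bar\xi\bar\xi}\,\bar v_z+V_{\chi\bar\xi}\,v_y+\sum_jV_{w_j\bar\xi}\,v_j\Big).\tag{11}$$
By (5) and (8), $\partial_{\bar\xi}=\bar b^{-1}\partial_{\bar z}+(2\lambda_0)^{-1}\partial_y$. The operators $\partial_\chi$ and $\partial_{w_j}$ are combinations of $\partial_y$ and the $\partial_{e_i}$, with multipliers polynomial in $e$. On $\Gamma$ these multipliers are polynomials in $t^\Lambda$, as are $v_j$ and $t^\kappa$.

Apply (7) to $V$, $V_y$ and the $V_{e_i}$. It follows that every term of (11), except possibly the one containing $v_z$, has all its components in $\mathcal R[1/\bar b]$.

By (6) and (10), the component of (11) with index $N+\kappa$ is zero. Hence $Qv_z\in\mathcal R[1/\bar b]$. Lemma 11 gives $Q=0$, contradicting the choice of $N$. ∎

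Theorems 6, 7, 8 and 12 and Lemma 9 together give the following statement.

**Theorem 13 (Main Result).** Let $A$ be an admissible $n\times n$ matrix. Every stable PDS with Jacobian $A$ has a polynomial RLF if and only if $A$ is Hurwitz, of type Z, or of type H. Moreover:

(a) For each $d\ge3$, the maximum of $\mathrm{Deg}(A,d)$ over matrices of type Z of all sizes is exactly $4d-2$.

(b) If $A$ has type H, $n\ge3$ and $d\ge2$, then $d^{n-2}-1\le\mathrm{Deg}(A,d)<\infty$.

(c) If $A$ is of none of the three kinds, then some stable PDS of degree at most $121$ with Jacobian $A$ has no continuous semialgebraic weak Lyapunov function.

## VI. Example

**Example 14.** Take $d=2$, $\omega=1$, $B=-I$ and $n=22$ in Theorem 8. With $z=p+\mathrm iq$, the system is
$$\begin{aligned}
\dot p&=-q+p(q-x_{20}),\\
\dot q&=p+q(q-x_{20}),\\
\dot x_1&=-x_1+p^2+q^2+2x_1(q-x_{20}),\\
\dot x_j&=-x_j+x_{j-1}^2+2^jx_j(q-x_{20})\qquad(2\le j\le20).
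\end{aligned}$$
This quadratic system is stable, and by Theorem 7 template enumeration halts on it. However, every template of degree less than $2^{20}-1$ fails.

By contrast, the example $\dot x=-x+y^2$, $\dot y=-xy$ of [1] has type Z. For systems of that type and degree at most three, the full template of degree $10$ decides stability in every dimension. Theorem 12 shows that the full template of degree $9$ does not.

## VII. Conclusions and Future Work

We have identified the Jacobians that guarantee a polynomial RLF for every stable system. For all other admissible Jacobians, no class of continuous semialgebraic templates restores the guarantee. Where it holds, the worst-case template degree is $4d-2$ for a simple zero eigenvalue and $d\ge3$, and it is at least exponential in the dimension for a simple imaginary pair. The lower bounds use only positivity and $LV\le0$, so they also apply to any further relaxation that keeps these two conditions.

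Several questions remain. The bound in Theorem 7 is not effective, and we do not know whether it is singly exponential. The exact value for quadratic systems of type Z is not determined here. We have also not tried to minimize the dimension of (4) or the degree $121$.

## References

[1] J. Liu, N. Zhan and H. Zhao, "Automatically discovering relaxed Lyapunov functions for polynomial dynamical systems," arXiv:1103.3372, 2011.

[2] A. M. Liapunov, *Problème général de la stabilité du mouvement*, Annals of Mathematics Studies 17, Princeton, 1947.

[3] Yu. N. Bibikov, *Local Theory of Nonlinear Analytic Ordinary Differential Equations*, Lecture Notes in Mathematics 702, Springer, 1979.

[4] J.-H. Fu and E. H. Abed, "Families of Lyapunov functions for nonlinear systems in critical cases," *IEEE Trans. Automat. Control* 38, 1993.

[5] A. Bacciotti and L. Rosier, *Liapunov Functions and Stability in Control Theory*, 2nd ed., Springer, 2005.

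[6] A. A. Ahmadi and B. El Khadir, "A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function," *Systems & Control Letters* 121, 2018.

[7] A. A. Ahmadi and P. A. Parrilo, "Stability of polynomial differential equations: complexity and converse Lyapunov questions," arXiv:1308.6833, 2013.

[8] Jun Liu and M. Fitzsimmons, "A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function," arXiv:2607.16171, 2026.

[9] M. V. Gasanov, "Converse Lyapunov theorems for planar singularities and two oscillatory modes," arXiv:2612.28914, 2026.

[10] Y. Zhao, T. Zhao and T. Gan, "Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[11] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

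[12] I. O. Shevchenko, Jun Liu and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[14] M. Vidyasagar, "Decomposition techniques for large-scale systems with nonadditive interactions: stability and stabilizability," *IEEE Trans. Automat. Control* 25, 1980.

[15] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS* 67, 1988.
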